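# A short proof of the bounds on the asymptotic memory capacity of the generalized Hopfield network

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma (1999) gave $n-1$ and $2n$ as a lower and an upper bound on the asymptotic memory capacity of the generalized Hopfield network with $n$ neurons. This paper derives both bounds from one elementary recursion for the probability that a random system of linear inequalities is solvable in a given subspace. The proof is self-contained. It needs neither general position nor any estimate of the probability that a random matrix is singular. The same inequalities also recover the first-order value $2n$ of the capacity.

*Keywords:* Hopfield network; Asymptotic memory capacity; Associative memory; Linear separability; Random bipolar vectors

## 1. Introduction

The network of Hopfield (1982) stores bipolar patterns as the stable states of $n$ interconnected neurons. With the sum-of-outer-product weights, about $n/(4\ln n)$ random patterns can be stored simultaneously (McEliece et al., 1987). More can be stored when the weights are chosen freely (Gardner, 1988; Venkatesh & Psaltis, 1989). A network whose weight matrix has zero diagonal, but is otherwise arbitrary, is called a generalized Hopfield network (GHN). The main theorem of Ma (1999) says that, for large $n$, almost every set of $n-1$ patterns can be stored in a GHN, and that this is false for sets of $2n$ patterns.

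The lower bound is the harder part, because random bipolar vectors need not be in general position. The earlier approaches deal with this through the theory of random matrices.

Ma (1999) solves a square linear system at each neuron and applies the theorem of Komlós (1967) that a random sign matrix is singular with probability $o(1)$. As there are $n$ systems, this route in fact calls for the rate $o(1/n)$. (In Ma's estimate of $E^2_{(n-1)}$, the event that some coefficient $\alpha_j$ vanishes is replaced by the event that the last one vanishes. Repairing this by a union bound costs a factor $n-1$.) The deeper theorem of Kahn, Komlós and Szemerédi (1995) supplies such a rate. For the upper bound, Ma quotes an inequality of Cover (1965).

Another route is to show that the formula of Wendel (1962) and Cover (1965), which gives the probability of linear separability in general position, remains approximately true on the cube. Füredi (1986) did this using Komlós' work. Tikhomirov (2023) obtained an exponentially small error for a wide class of distributions, using nets and Littlewood–Offord estimates. His result is strong enough to handle all $n$ neurons at once. For the GHN itself, Wu, Ma and Cheng (2004) report the capacity $2(n-1)$; we know that paper only from its abstract.

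The contribution of the present paper is a proof that does without random matrix theory. Its two ingredients are classical, and both are proved below.

- The first is the recursion obtained by adding one hyperplane to an arrangement. It goes back to Schläfli and was used by Wendel (1962) and Cover (1965). Winder (1966) and Zaslavsky (1975) treated arrangements that are not in general position.
- The second is the observation, usually credited to Odlyzko (1988), that an $r$-dimensional subspace contains at most $2^r$ bipolar vectors.

What appears to be new is to insert the second directly into the averaged form of the first. The lower bound then follows by a three-line induction.

Section 2 describes the model and states the theorem. Section 3 contains the proof, and Section 4 concludes.

## 2. The main theorem

A GHN of $n$ neurons is specified by a real $n\times n$ matrix $\mathbf W=(w_{i,j})$ with $w_{i,i}=0$ for all $i$. As in Ma (1999), the thresholds are zero. A pattern $X=[x_1,\dots,x_n]^{\mathrm T}\in\{-1,1\}^n$ is a *stable state* if

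$$x_i=\operatorname{sgn}\Big(\sum_{j\ne i}w_{i,j}x_j\Big),\qquad i=1,\dots,n, \tag{1}$$

where $\operatorname{sgn}(u)=1$ for $u\ge0$ and $\operatorname{sgn}(u)=-1$ for $u<0$.

**Definition 1.** A set of patterns is *storable* if all its members are stable states of one GHN. For $1\le m\le 2^n$, the *probability of storage* $P(m,n)$ is the fraction of the $m$-element subsets of $\{-1,1\}^n$ that are storable.

Subsets of storable sets are storable, so $P(m,n)$ is nonincreasing in $m$.

**Theorem 1.** *The probability of storage of the GHN satisfies*

(i) $\displaystyle\lim_{n\to\infty}P(n-1,n)=1$;

(ii) $\displaystyle\limsup_{n\to\infty}P(2n,n)\le\frac12$.

This is Ma's theorem, with $\limsup$ in place of his $\liminf$ in (ii). In his terminology, $n-1$ is a lower bound and $2n$ an upper bound of the asymptotic memory capacity.

The theorem also holds if the weights must be found by the perceptron learning scheme, which trains each row of $\mathbf W$ by the perceptron algorithm. Relation (ii) applies to every scheme. The proof of (i) yields strict linear separability at each neuron, and on a finite, strictly separable sample the perceptron algorithm reaches a solution in finitely many steps (Novikoff, 1962).

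The estimates used for Theorem 1 also locate the transition.

**Theorem 2.** *Let $1\le m=m(n)\le2^n$ and $n\to\infty$.*

(i) *If $m\le 2n-3\sqrt{n\ln n}$, then $P(m,n)\to1$.*

(ii) *If $(m-2n)/\sqrt n\to\infty$, then $P(m,n)\to0$.*

Thus, for each $\lambda\in(0,1)$, the probability of storage tends to one when $m\le(1-\lambda)2n$ and to zero when $m\ge(1+\lambda)2n$. In other words, $2n$ is the capacity in the sense of Venkatesh and Psaltis (1989), which agrees to first order with the value of Wu et al. (2004). Theorem 2 can also be deduced from Tikhomirov (2023), so we claim only the simpler proof.

## 3. The proof of the main theorem

At a given neuron, each pattern imposes one linear inequality on the weights. If the inequalities are replaced by equations, as in Ma's proof, every pattern uses up a dimension. Then $n-1$ patterns exhaust the space, and one must prove that a square random matrix is nonsingular. We keep the inequalities. Lemma 1 shows that an inequality uses up a dimension only half of the time, which leaves enough room for a crude count of the degenerate cases.

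Let $Y^1,Y^2,\dots$ be independent and uniformly distributed on $\{-1,1\}^n$. For a linear subspace $L\subseteq\mathbb R^n$ and $m\ge0$, put

$$K_m(L)=\{w\in L:\ w\cdot Y^t>0\text{ for }t=1,\dots,m\},\qquad p_m(L)=\Pr\big(K_m(L)\neq\emptyset\big).$$

In particular, $K_0(L)=L$ and $p_0(L)=1$. For a vector $y$, put $L_y=\{w\in L:w\cdot y=0\}$. If $y\notin L^\perp$, then $\dim L_y=\dim L-1$. In all sums below, $y$ is restricted to $\{-1,1\}^n$.

**Lemma 1.** *For every subspace $L$ and every $m\ge0$,*

$$p_{m+1}(L)=2^{-n}\sum_{y\notin L^\perp}\frac{p_m(L)+p_m(L_y)}2. \tag{2}$$

**Proof.** Fix $Y^1,\dots,Y^m$. The set $K=K_m(L)$ is convex and open in $L$, and $K\cap L_y=K_m(L_y)$. Let $I(y)=1$ if some $w\in K$ has $w\cdot y>0$, and let $I(y)=0$ otherwise. If $y\in L^\perp$, then $I(y)=I(-y)=0$. If $y\notin L^\perp$, we claim that

$$I(y)+I(-y)=\mathbf 1[K\ne\emptyset]+\mathbf 1[K\cap L_y\ne\emptyset]. \tag{3}$$

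There are three cases.

1. If $K$ is empty, both sides are $0$.
2. If $K$ is nonempty and misses $L_y$, then by convexity $w\cdot y$ is positive throughout $K$ or negative throughout $K$. Both sides are $1$.
3. If there is a point $w\in K\cap L_y$, choose $u\in L$ with $u\cdot y>0$. For small $\varepsilon>0$, both $w+\varepsilon u$ and $w-\varepsilon u$ lie in $K$. Both sides are $2$.

Since $Y^{m+1}$ is uniform and independent of $K$,

$$p_{m+1}(L)=2^{-n}\sum_y \mathrm E\,I(y)=2^{-n}\sum_y\frac{\mathrm E\,[I(y)+I(-y)]}{2}.$$

Substituting Eq. (3) gives Eq. (2). □

Let $S_m$ denote the number of heads in $m$ tosses of a fair coin.

**Lemma 2.** *Let $L$ be a subspace of dimension $k$.*

(a) *If $1\le z\le2$ and $m\ge0$, then*
$$1-p_m(L)\le m\Big(\frac{1+z}2\Big)^m z^{-k}.$$

(b) *If $m\ge1$, then $p_m(L)\le\Pr(S_{m-1}<k)$.*

Theorem 1 needs only $z=2$ in part (a). Part (b) is a probabilistic form of Cover's inequality.

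**Proof.** In both parts we use induction on $m$, for all subspaces at once.

(a) A matrix whose rows form a basis of $L^\perp$ has $n-k$ linearly independent columns, and a vector of $L^\perp$ is determined by its coordinates in those positions. Hence $L^\perp$ contains at most $2^{n-k}$ bipolar vectors, and $\Pr(Y^1\in L^\perp)\le2^{-k}\le z^{-k}$.

Write $q_m=1-p_m$ and $a=(1+z)/2\ge1$. The claim holds for $m=0$ because $q_0(L)=0$. If it holds for $m$, then Eq. (2) gives

$$
\begin{aligned}
q_{m+1}(L)&=\Pr(Y^1\in L^\perp)+2^{-n}\sum_{y\notin L^\perp}\frac{q_m(L)+q_m(L_y)}2\\
&\le z^{-k}+ma^m\,\frac{z^{-k}+z^{-(k-1)}}2\\
&=(1+ma^{m+1})z^{-k}\le(m+1)a^{m+1}z^{-k}.
\end{aligned}
$$

(b) If $k=0$, both sides vanish for every $m\ge1$. Let $k\ge1$. For $m=1$ the right side equals $1$. If the claim holds for $m$, then Eq. (2) gives

$$p_{m+1}(L)\le\tfrac12\Pr(S_{m-1}<k)+\tfrac12\Pr(S_{m-1}<k-1)=\Pr(S_m<k).\qquad\square$$

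**The Proof of the Main Theorem.** Draw the patterns $X^t=[x_{t,1},\dots,x_{t,n}]^{\mathrm T}$, $t=1,\dots,m$, independently and uniformly, and let $Q(m,n)$ be the probability that they form a storable set. The probability of a repeated pattern is at most $m^22^{-n}$. Conditionally on there being no repetition, the patterns form a uniformly distributed $m$-element set. Therefore

$$|P(m,n)-Q(m,n)|\le m^22^{-n}. \tag{4}$$

Fix a neuron $i$, and define $Y^t$ from $X^t$ by

$$y_{t,i}=x_{t,i},\qquad y_{t,j}=x_{t,i}x_{t,j}\quad(j\ne i).$$

This map of $\{-1,1\}^n$ is its own inverse, so $Y^1,\dots,Y^m$ are independent and uniform, and Lemma 2 applies to them. For every $w\in\mathbb R^n$,

$$w\cdot Y^t=x_{t,i}\Big(w_i+\sum_{j\ne i}w_jx_{t,j}\Big). \tag{5}$$

(i) Let $H_i=\{w\in\mathbb R^n:w_i=0\}$, which has dimension $n-1$. By Eq. (5), any vector in $K_m(H_i)$ can serve as the $i$th row of $\mathbf W$: its diagonal entry is zero, and all $m$ patterns then satisfy the $i$th condition of Eq. (1) with nonzero input. The rows can be chosen separately. Lemma 2(a) and a union bound over the $n$ neurons give

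$$1-Q(m,n)\le nm\Big(\frac{1+z}2\Big)^m z^{-(n-1)},\qquad 1\le z\le2. \tag{6}$$

Taking $m=n-1$ and $z=2$, and using Eq. (4), we obtain

$$1-P(n-1,n)\le n^2\Big(\frac34\Big)^{n-1}+n^22^{-n}\longrightarrow0.$$

(ii) Suppose that $\mathbf W$ stores the patterns, and take $i=1$. The input $\sum_{j\ne1}w_{1,j}x_{t,j}$ is nonnegative when $x_{t,1}=1$ and negative when $x_{t,1}=-1$. By Eq. (5), the vector $[\varepsilon,w_{1,2},\dots,w_{1,n}]^{\mathrm T}$ lies in $K_m(\mathbb R^n)$ for all sufficiently small $\varepsilon>0$. Lemma 2(b) gives

$$Q(m,n)\le p_m(\mathbb R^n)\le\Pr(S_{m-1}<n). \tag{7}$$

Interchanging heads and tails shows that $\Pr(S_{2n-1}<n)=1/2$. By Eq. (4),

$$P(2n,n)\le\frac12+4n^22^{-n},$$

which proves (ii). □

**Remark.** The convention $\operatorname{sgn}(0)=1$ is not essential. If $\operatorname{sgn}(0)=-1$, take $\varepsilon<0$ in (ii). If stability requires nonzero inputs, no change is needed. If arbitrary thresholds $\theta_i$ are subtracted from the inputs, replace $\varepsilon$ by $\varepsilon-\theta_1$. The proof of (i) covers all these variants as it stands.

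**The Proof of Theorem 2.** (i) Put $s=3\sqrt{(\ln n)/n}$, so that $m\le(2-s)n$. For large $n$, the number $z=e^s$ lies in $[1,2]$. Since

$$\frac{1+z}2=e^{s/2}\cosh\frac s2\le\exp\Big(\frac s2+\frac{s^2}8\Big),$$

we have

$$\Big(\frac{1+z}2\Big)^m z^{-n}\le\exp\Big((2-s)n\Big(\frac s2+\frac{s^2}8\Big)-ns\Big)\le e^{-ns^2/4}=n^{-9/4}.$$

Eq. (6) now gives $1-Q(m,n)\le nmz\,n^{-9/4}\le4n^{-1/4}$, and Eq. (4) shows that $P(m,n)\to1$.

(ii) By monotonicity we may replace $m$ by $\min(m,3n)$. For large $n$ we have $m>2n$, so Eq. (7) and Chebyshev's inequality give

$$Q(m,n)\le\Pr(S_{m-1}\le n-1)\le\frac{m-1}{(m-2n+1)^2}\longrightarrow0.$$

Eq. (4) shows that $P(m,n)\to0$. □

## 4. Conclusion

Both of Ma's bounds on the asymptotic memory capacity of the GHN follow from the recursion in Eq. (2). The zero diagonal only restricts each row of weights to a subspace of dimension $n-1$. The lack of general position contributes a single term to the recursion, and that term is at most $2^{-k}$ in dimension $k$. This gives an explicit, exponentially small probability of failure for $n-1$ patterns, and the same estimate reaches $2n-3\sqrt{n\ln n}$ patterns.
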